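\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\OPD}{OPD}
\DeclareMathOperator{\E}{E}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[Ordinal pattern dependence under increased concordance]{How far an increase in concordance can destroy perfect ordinal pattern dependence between i.i.d.\ series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Silbernagel and Schnurr showed that ordinal pattern dependence can fall from its maximal value $1$ when concordance increases. We determine the extent of this failure among stationary bivariate series whose two components are each i.i.d.\ and continuously distributed. Suppose that the dependence of order $d$ equals $1$. For $2\le k\le c\sqrt d$, the infimum of the dependence of order $k$ after an increase in concordance is $d^{-\Theta(k^2/d)}$. For $C\sqrt d\le k\le d$ it is exponentially small in $k$. Here $c$ and $C$ are absolute constants. In particular, the dependence of order $k$ is forced to tend to $1$ if and only if $k=o(\sqrt{d/\log d})$. Our examples are ordered on windows of every length, while the lower bound needs the ordering at a single point in time only.
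\end{abstract}
\maketitle

\section{Introduction}

The ordinal patterns of Bandt and Pompe \cite{BP} record the relative order of consecutive values of a time series. Schnurr \cite{S} used them to compare two series: their ordinal pattern dependence of order $d$, written $\OPD_d$, is the normalized probability that both show the same pattern in a window of length $d$. For its statistical theory, see \cite{SD}.

Grothe, Schnieders and Segers \cite{GSS} require a measure of dependence between random vectors to be monotone in the concordance ordering. Betken et al.\ \cite{BDNS} stated that ordinal pattern dependence has this property. Silbernagel and Schnurr \cite{SS} refuted the statement by an example in which $\OPD_2$ falls from $1$ to $0$, and then replaced the ordering by assumptions on conditional distributions. In their example, consecutive observations share a random level which the patterns do not see. One may therefore ask how much of the original axiom remains when neither series has any serial dependence.

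We answer this question for the starting value $1$, which is the starting value in \cite{SS}. We consider stationary bivariate series whose components are each i.i.d.\ and continuously distributed. The dependence between the components is arbitrary at all lags. If $\OPD_d=1$, then $\OPD_k=1$ for $2\le k\le d$, and the axiom would keep all these values at $1$ when concordance increases. Let $\omega(d,k)$ be the infimum of the values of $\OPD_k$ that can actually result within this class. We prove that, with absolute constants $c,C>0$,
\begin{align*}
 d^{-Ck^2/d}\le \omega(d,k)&\le d^{-ck^2/d} &&\text{for } 2\le k\le c\sqrt d,\\
 |\omega(d,k)|&\le e^{-ck} &&\text{for } C\sqrt d\le k\le d.
\end{align*}
Thus the axiom fails at every order even for i.i.d.\ components. An approximate version holds for shorter patterns, and it does so exactly for $k=o(\sqrt{d/\log d})$. We know of no earlier bounds of this kind in either direction.

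Section \ref{sec:counter} contains the counterexample. Its principle comes from \cite{SS}: a displacement that preserves patterns lowers the joint distribution function, and the resulting gap leaves room for a change of pattern. Here the displacements are local, and the comparison has to be made in all dimensions. Section \ref{sec:lower} shows that the example is optimal for $k\le c\sqrt d$, up to the constant in the exponent. For ergodic series, the patterns of all orders together determine the quantile levels of the observations (cf.\ \cite{AKM}). We need a version for one fixed order with a very small failure probability. We obtain it from a martingale built on the growth model of Kim and Kosterlitz \cite{KK}.

\section{Preliminaries}

Let $(X,Y)=(X_t,Y_t)_{t\in\mathbb Z}$ be a stationary series whose components almost surely have no ties. The ordinal pattern $\Pi(x_1,\dots,x_k)\in S_k$ of $k$ distinct numbers is the vector of their ranks.

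\begin{definition}
For $k\ge2$ put
\begin{align*}
p_k(X,Y)&:=\Pr\big(\Pi(X_1,\dots,X_k)=\Pi(Y_1,\dots,Y_k)\big),\\
q_k(X,Y)&:=\sum_{\pi\in S_k}\Pr\big(\Pi(X_1,\dots,X_k)=\pi\big)\Pr\big(\Pi(Y_1,\dots,Y_k)=\pi\big).
\end{align*}
The \emph{ordinal pattern dependence of order $k$} is $\OPD_k:=(p_k-q_k)/(1-q_k)$.
\end{definition}

\begin{definition}
Let $(X,Y)$ and $(X^*,Y^*)$ be stationary with $X\overset{D}{=}X^*$ and $Y\overset{D}{=}Y^*$. We write $(X,Y)\preccurlyeq_C(X^*,Y^*)$ if, for every $n$, the distribution function and the survival function of $(X_1,\dots,X_n,Y_1,\dots,Y_n)$ are pointwise at most those of $(X^*_1,\dots,X^*_n,Y^*_1,\dots,Y^*_n)$.
\end{definition}

The concordance axiom asks for $\OPD_k(X,Y)\le\OPD_k(X^*,Y^*)$ as soon as these inequalities hold for $n=k$.

Applying continuous marginal distribution functions affects neither the patterns nor the ordering. We may therefore work with uniform marginals.

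\begin{definition}\label{def:omega}
Let $\cW$ be the class of stationary series $(X,Y)$ such that each of $X$ and $Y$ is an i.i.d.\ sequence, uniform on $[0,1]$. For $2\le k\le d$ let $\omega(d,k)$ be the infimum of $\OPD_k(X^*,Y^*)$ over all $(X,Y),(X^*,Y^*)\in\cW$ with
\[
\OPD_d(X,Y)=1\qquad\text{and}\qquad (X,Y)\preccurlyeq_C(X^*,Y^*).
\]
\end{definition}

In $\cW$ we have $q_k=1/k!$, and hence
\begin{equation}\label{eq:basic}
-\frac1{k!-1}\le \OPD_k\le p_k,\qquad 1-\OPD_k\le 2(1-p_k).
\end{equation}
We write $x_+=\max\{x,0\}$, and inequalities between sequences are meant coordinatewise. We also use the classical formula for independent uniform variables $U_1,\dots,U_n$ on $[0,1]$,
\begin{equation}\label{eq:spacing}
\Pr\big(|U_i-U_j|>x\text{ for all } i\ne j\big)=\big(1-(n-1)x\big)_+^n .
\end{equation}

\section{A counterexample with i.i.d.\ components}\label{sec:counter}

\begin{theorem}\label{thm:upper}
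There are absolute constants $c_1,C_1>0$ with the following property. For all $2\le k\le d$ there are ergodic series $(X,Y)\preccurlyeq_C(X^*,Y^*)$ in $\cW$ such that $\OPD_d(X,Y)=1$ and
\[
\OPD_k(X^*,Y^*)\le
\begin{cases}
d^{-c_1k^2/d}&\text{if } k<C_1\sqrt d,\\
e^{-c_1k}&\text{if } k\ge C_1\sqrt d.
\end{cases}
\]
\end{theorem}

Both series are built from one i.i.d.\ uniform sequence $X=X^*$. The first moves values that have room to move. The second exchanges values that are nearly tied.

\begin{example}\label{ex:first}
Let $\xi_t,\xi'_t$, $t\in\mathbb Z$, be exponential with mean $\delta:=1/(100d)$, independent of each other and of $X$. Put
\[
J_t=[l_t,r_t]:=[X_t-\xi_t,\,X_t+\xi'_t].
\]
Call $t$ \emph{isolated} if $J_t\subset[0,1]$ and $J_t\cap J_s=\emptyset$ whenever $0<|s-t|<d$. Define $Y_t:=l_t+r_t-X_t$ if $t$ is isolated, and $Y_t:=X_t$ otherwise.

The triple $(X_t,l_t,r_t)$ has density
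\begin{equation}\label{eq:density}
\delta^{-2}e^{-(r-l)/\delta}\qquad\text{on }\{l<x<r,\ 0\le x\le 1\}.
\end{equation}
Given $J=(J_t)_{t\in\mathbb Z}$, the $X_t$ are therefore independent and uniform on $J_t\cap[0,1]$. Isolation is determined by $J$, so the same is true of the $Y_t$. Hence $(X,Y)\in\cW$. The series is finitely dependent and thus ergodic.

Let $0<|s-t|<d$. If neither index is isolated, both values are unchanged. Otherwise $J_s$ and $J_t$ are disjoint, with $X_s,Y_s\in J_s$ and $X_t,Y_t\in J_t$. In both cases the order is preserved, so $\OPD_d(X,Y)=1$.
\end{example}

\begin{example}\label{ex:second}
Let $m:=\max\{2,\lceil k/2\rceil\}$ and $0<\eta\le1/100$. Call a number \emph{central} if it lies in $[1/4,3/4]$. Define a map $\tau$ on the vectors in $[0,1]^m$ with distinct entries as follows. If at least $\max\{2,m/4\}$ entries are central, and the two closest central entries differ by at most $\eta$, then $\tau$ exchanges these two entries. Otherwise it does nothing. The closest pair is almost surely unique, and the rule depends only on the set of entries. So $\tau$ is an involution that preserves Lebesgue measure.

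Cut $\mathbb Z$ into consecutive blocks of length $m$, with a uniformly distributed offset independent of $X$. Obtain $Y^*$ by applying $\tau$ to $X$ in each block. Then $(X,Y^*)\in\cW$. As a uniformly shifted concatenation of i.i.d.\ blocks, this series is ergodic.
\end{example}

To compare the distribution functions, fix thresholds $a_t,b_t\in(0,1]$, all but finitely many equal to $1$. Put
\[
u_t:=\min\{a_t,b_t\},\qquad v_t:=\max\{a_t,b_t\},\qquad g_t:=v_t-u_t .
\]
Let $\nu$ denote probability conditional on $\{X\le u\}$. Under $\nu$ all variables $X_t,\xi_t,\xi'_t$ remain independent, and $X_t$ is uniform on $[0,u_t]$. In particular, its density at $x$ is at most $1/x$.

Call $t$ \emph{active} if $1/4\le u_t\le v_t\le3/4$ and $g_t\le1/100$. With $\kappa:=e^{-6}/600$, set
\[
\gamma_t:=\frac{\kappa}{d}\,e^{-140dg_t}\quad\text{if $t$ is active},\qquad \gamma_t:=0\quad\text{otherwise}.
\]
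The next two lemmas place the same quantity between the two distribution functions.

\begin{lemma}\label{lem:first}
The series of Example \ref{ex:first} satisfies
\[
\Pr(X\le a,\,Y\le b)\le \Pr(X\le u)\exp\Big(-\sum_t\gamma_t\Big).
\]
\end{lemma}

\begin{proof}
For active $t$ let $I_t:=[u_t-\delta,v_t+2\delta]\subset[1/5,4/5]$ and
\[
E_t:=\{u_t-\delta\le l_t\le u_t,\ \ v_t+\delta<r_t\le v_t+2\delta\}.
\]
For all other $t$ let $E_t:=\emptyset$. For active $t$ define
\[
D_t:=E_t\cap\bigcap_{0<|s-t|<d}\big(\{J_s\cap I_t=\emptyset\}\setminus E_s\big),
\]
and let $D$ be the union of these events. It is determined by $J$.

On $D_t$ the index $t$ is isolated, and $X_t+Y_t=l_t+r_t>a_t+b_t$. So $\{X\le a,Y\le b\}$ cannot occur on $D$. Given $J$, the pairs $(X_t,Y_t)$ are independent, and $X_t$ and $Y_t$ have the same law. Consequently
\[
\Pr(X\le a,\,Y\le b\mid J)\le 1_{D^c}\prod_t\Pr(X_t\le u_t\mid J),
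\]
and taking expectations gives
\begin{equation}\label{eq:nuD}
\Pr(X\le a,\,Y\le b)\le\Pr(X\le u)\,\nu(D^c).
\end{equation}

Let $t$ be active. The triples $(x,l,r)$ that satisfy the conditions of $E_t$ and $l<x\le u_t$ fill a volume $\delta^3/2$, and $r-l\le g_t+3\delta$ for all of them. By \eqref{eq:density},
\[
\nu(E_t)\ge\frac\delta2\,e^{-3-100dg_t}.
\]
We also have $\nu(E_s)\le4\delta$ for every $s$, because $E_s$ forces $X_s\ge u_s-\delta$ and $u_s\ge1/4$. Given $X_s=x$, the interval $J_s$ meets $I_t$ with probability $\exp(-\operatorname{dist}(x,I_t)/\delta)$. Treating $x\ge1/10$ and $x<1/10$ separately, we get
\[
\nu(J_s\cap I_t\neq\emptyset)\le10(g_t+5\delta)+e^{-1/(10\delta)}\le10g_t+60\delta .
\]
Note that $10g_t+64\delta\le1/2$, and that $1-y\ge e^{-2y}$ on $[0,1/2]$. Independence now yields
\[
\nu(D_t)\ge\nu(E_t)\,(1-10g_t-64\delta)^{2d}\ge\frac{1}{200d}\,e^{-3-100dg_t}\,e^{-40dg_t-3}=3\gamma_t .
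\]

Put $T_i:=\{id,\dots,id+d-1\}$. The events $D_t$ with $t\in T_i$ are pairwise disjoint, so their union has probability at least $3\sum_{t\in T_i}\gamma_t$. This union depends only on variables indexed by $T_{i-1}\cup T_i\cup T_{i+1}$. Hence the unions are independent when $i$ runs through a residue class modulo $3$. One of the three classes carries at least a third of $\sum_t\gamma_t$. It follows that $\nu(D^c)\le\exp(-\sum_t\gamma_t)$, and \eqref{eq:nuD} completes the proof.
\end{proof}

\begin{lemma}\label{lem:second}
There are absolute constants $c_0,C_1>0$ with $c_0\le1/560$ and $c_0C_1\le1$ such that the following holds for all $2\le k\le d$. Let $\eta=c_0(\log d)/d$ if $k<C_1\sqrt d$, and $\eta=1/100$ otherwise. Then the series of Example \ref{ex:second} satisfies
\[
\Pr(X\le a,\,Y^*\le b)\ge \Pr(X\le u)\exp\Big(-\sum_t\gamma_t\Big).
\]
\end{lemma}

\begin{proof}
Condition on the offset. Both sides then factor over the blocks, so it is enough to treat one block $B$. From here on all vectors are restricted to $B$.

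Let $f$ and $f'$ be the indicators of $\{x\le a\}$ and $\{x\le b\}$. Since $\tau$ is a measure-preserving involution,
\begin{align*}
\Pr(X\le u)-\Pr(X\le a,\,\tau X\le b)
&=\tfrac12\E\big[(f(X)-f(\tau X))(f'(X)-f'(\tau X))\big]\\
&\le\Pr(X\le u,\ \tau X\not\le a,\ \tau X\not\le b).
\end{align*}
Indeed, the product equals $1$ only on the last event and on its image under $\tau$. At most one coordinate $s$ increases under $\tau$, and on the last event its new value exceeds both $a_s$ and $b_s$. Thus
\begin{equation}\label{eq:loss}
\Pr(X\le a,\,\tau X\le b)\ge\Pr(X\le u)\Big(1-\sum_{s\in B}e_s\Big),\qquad e_s:=\nu\big((\tau X)_s>v_s\big).
\end{equation}
We claim that $e_s\le\gamma_s/2$.

The event defining $e_s$ requires that $X_s$ is exchanged with some $X_t$, where $X_s\le u_s\le v_s<X_t$. So $e_s=0$ unless $s$ is active and $g_s\le\eta$, which we now assume. On central values, the joint density of $(X_s,X_t)$ under $\nu$ is at most $16$. For a given difference $x=X_t-X_s$, the value $X_s$ is confined to an interval of length $x-g_s$. Moreover, at least $m/4-2$ of the other $m-2$ entries must be central, and the central ones must be pairwise at least $x$ apart. If $\psi(x)$ bounds the probability of this last event for every $t$, then
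\begin{equation}\label{eq:es}
e_s\le16m\int_{g_s}^{\eta}(x-g_s)\,\psi(x)\,dx .
\end{equation}

We may always take $\psi=1$. For $m\ge32$ we may take $\psi(x)=e^{-m^2x/64}$. To see this, condition on which of the other entries are central, and let $L\ge m/4-2$ be their number. They are independent and uniform on intervals $[1/4,z_i]$, numbered so that $z_1\le\dots\le z_L\le3/4$. Suppose that the first $i$ of them are pairwise at least $x$ apart. The open intervals of length $x$ immediately to the right of the $i-1$ smallest among them are disjoint and lie in $[1/4,z_{i+1}]$. The next entry avoids these intervals with probability at most $1-2(i-1)x$. Multiplying gives the bound $\exp(-(L-1)(L-2)x)$, and $L-2\ge m/8$.

Choose $C_1$ so large that $k\ge C_1\sqrt d$ implies $m\ge32$, $m^2\ge64\cdot140\,d$ and $\kappa m^3\ge2^{17}d$. For such $k$, \eqref{eq:es} gives
\[
e_s\le2^{16}m^{-3}e^{-m^2g_s/64}\le\gamma_s/2 .
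\]
Next choose $c_0\le\min\{1/560,1/C_1\}$ so small that $16C_1c_0^2\log^2d\le\kappa d^{1/4}$ for all $d\ge2$. If $k<C_1\sqrt d$, then $g_s\le\eta$ implies $\gamma_s\ge\kappa d^{-5/4}$, and \eqref{eq:es} gives
\[
e_s\le8m\eta^2\le8C_1c_0^2\,d^{-3/2}\log^2d\le\gamma_s/2 .
\]
This proves the claim.

Finally, $\sum_{s\in B}\gamma_s\le\kappa m/d\le1$. Hence
\[
1-\sum_{s\in B}e_s\ge1-\frac12\sum_{s\in B}\gamma_s\ge\exp\Big(-\sum_{s\in B}\gamma_s\Big),
\]
and the lemma follows from \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take the two examples, with $\eta$ as in Lemma \ref{lem:second}. By Lemmas \ref{lem:first} and \ref{lem:second}, their distribution functions are ordered on every window. Both laws are invariant under replacing every value $x$ by $1-x$, so the survival functions are ordered as well. By \eqref{eq:basic}, it remains to bound $p_k(X,Y^*)$.

Let $\beta$ be the probability that no exchange takes place in a given block. The number $L$ of its central entries is binomial with parameters $m$ and $1/2$. We have $\Pr(L<\max\{2,m/4\})\le e^{-m/8}$. For $m\ge8$ this is Hoeffding's inequality, and for $2\le m<8$ the probability equals $(m+1)2^{-m}$. Given a value $L\ge\max\{2,m/4\}$, formula \eqref{eq:spacing} shows that there is no exchange with probability
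\[
\big(1-2(L-1)\eta\big)_+^L\le e^{-L^2\eta}\le e^{-m^2\eta/16}.
\]
With $y:=\min\{m/8,\,m^2\eta/16\}$ we obtain $1-\beta\ge(1-e^{-m/8})(1-e^{-y})$. This gives $1-\beta\ge y/10$ if $y\le1$, and $\beta\le2e^{-y}$ if $y\ge1$. In both cases $\beta\le e^{-y/10}$.

An exchange inside a window changes its pattern. For $k\ge3$ every window of length $k$ contains a whole block, since $2m-1\le k$. For $k=2$ it does so with probability $1/2$, and $y\le1/4$. In either case $p_k(X,Y^*)\le e^{-y/20}$.

If $k<C_1\sqrt d$, then $m\eta\le1$, so $y=m^2\eta/16\ge c_0k^2(\log d)/(64d)$. Otherwise $m\ge32$ and $\eta=1/100$, so $y\ge k/100$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

The lower bound holds under weaker assumptions than those of Definition \ref{def:omega}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_2,C_2>0$ with the following property. Let $2\le k\le d$, and let $(X,Y),(X^*,Y^*)\in\cW$ satisfy $\OPD_d(X,Y)\ge1-d^{-4}$ and
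\begin{equation}\label{eq:onepoint}
\Pr(X_0\le x,\,Y_0\le y)\le\Pr(X^*_0\le x,\,Y^*_0\le y)\qquad\text{for all }x,y.
\end{equation}
\begin{itemize}
\item[(a)] We have $\OPD_k(X^*,Y^*)\ge1-C_2k^2(\log d)/d$.
\item[(b)] If $k\le c_2\sqrt d$, then $\OPD_k(X^*,Y^*)\ge d^{-C_2k^2/d}$.
\end{itemize}
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower}, together with \eqref{eq:basic}, give the bounds stated in the introduction. These bounds remain valid if $\omega(d,k)$ is defined with the ordering on windows of length $k$ only, as in the axiom.

\begin{corollary}
Let $d\to\infty$ and $2\le k=k(d)\le d$. Then
\[
\omega(d,k)\to1\iff \frac{k^2\log d}{d}\to0,
\qquad
\omega(d,k)\to0\iff \frac{k^2\log d}{d}\to\infty .
\]
\end{corollary}

\begin{proof}
Consider a subsequence along which $k^2(\log d)/d$ has a limit in $[0,\infty]$. If the limit is $0$, then $\omega\to1$ by Theorem \ref{thm:lower}(a). If it is $\infty$, then $k\to\infty$, and $\omega\to0$ by Theorem \ref{thm:upper} and \eqref{eq:basic}. Otherwise $k=o(\sqrt d)$, and Theorems \ref{thm:upper} and \ref{thm:lower}(b) keep $\omega$ away from both $0$ and $1$.
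\end{proof}

The rank of $X_0$ in one window locates $X_0$ only up to an error of order $d^{-1/2}$. The next lemma does much better by passing information along $d$ overlapping windows. We need it in the form of a tail bound, because the starred series may concentrate its displacements on near ties, as in Example \ref{ex:second}.

\begin{lemma}\label{lem:tail}
There is an absolute constant $A\ge3$ such that, for all $d\ge2$ and all $(X,Y)\in\cW$ with $\OPD_d(X,Y)\ge1-d^{-4}$,
\[
\Pr\Big(|X_0-Y_0|>\frac{A\log d}{d}\Big)\le2d^{-3}.
\]
\end{lemma}

\begin{proof}
We may assume that $d$ is large, since otherwise $A$ can be enlarged until $A(\log d)/d\ge1$. We construct an estimator $T(X)$ of $X_0$ that is computed from patterns of order $d$.

\smallskip
\emph{Step 1: Poisson columns.} Put $n:=\lfloor d/2\rfloor$, $\lambda:=d/8$ and $B_j:=\{(j-1)n+1,\dots,jn\}$ for $1\le j\le d$. Let $K_1,\dots,K_d$ be independent Poisson variables with mean $\lambda$, independent of $(X,Y)$. The event $G:=\{K_j\le n\text{ for all }j\}$ satisfies
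\[
\Pr(G^c)\le d\,2^{-d/2}\E 2^{K_1}=d\,2^{-d/2}e^{\lambda}\le de^{-d/5}.
\]
Let \emph{column $j$} consist of the values of $X$ at the first $K_j$ indices of $B_j$. If $K_j>n$, fill it up with additional independent uniform variables. The columns are independent Poisson processes of intensity $\lambda$ on $[0,1]$, and they are independent of $X_0$.

Condition on $X_0$, and assign to a point $x<X_0$ the time $s=\lambda(X_0-x)$. The columns become independent Poisson processes $N_1,\dots,N_d$ of rate $1$ on $[0,s_0]$, where $s_0:=\lambda X_0\le d$.

\smallskip
\emph{Step 2: The estimator.} Give column $j$ a counter $H_j$ with $H_j(0)=j$. At each jump of $N_j$, replace $H_j$ by
\[
1+\min\{H_{j-1},H_j,H_{j+1}\},
\]
where indices outside $\{1,\dots,d\}$ are omitted. This is the restricted solid-on-solid rule of \cite{KK}. By induction, adjacent counters differ by at most $1$, and each update adds $0$ or $1$. Define
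\[
W_0:=1,\qquad W_j:=(1-2j/H_j)_+\quad(1\le j<d),\qquad W_d:=0,
\]
and $w_j:=W_{j-1}-W_j$ for $1\le j\le d$. Then $|w_j|\le1$ and $\sum_jw_j=1$ at all times. Put
\[
T(X):=\frac1\lambda\sum_{j=1}^d\int_0^{s_0}w_j(s-)\,dN_j(s).
\]
Because the weights sum to $1$, the scaled error is the terminal value of a martingale:
\begin{equation}\label{eq:M}
M:=\lambda\big(T(X)-X_0\big)=\sum_{j=1}^d\int_0^{s_0}w_j(s-)\,\big(dN_j(s)-ds\big).
\end{equation}

\smallskip
\emph{Step 3: On $G$, the estimator uses only patterns.} While the counters are in their initial state, an update in a column $j\ge2$ changes nothing and has weight $w_j=0$. So we obtain the same $T(X)$ by processing, in decreasing order of value, \emph{all} points of columns $2,\dots,d$ together with the points of column $1$ below $X_0$.

An update in column $j$ changes only $H_j$. The update and its weight depend only on $H_{j-1},H_j,H_{j+1}$. Hence two consecutive updates in columns $i$ and $j$ with $|i-j|\ge2$ can be interchanged without effect. Any two processing orders that agree on all pairs from equal or adjacent columns are connected by such interchanges. On $G$, therefore, $T(X)$ is a function of $K_1,\dots,K_d$ and of the patterns of $X$ on the $d$ windows
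\[
\{0\}\cup B_1,\quad B_1\cup B_2,\quad\dots,\quad B_{d-1}\cup B_d .
\]
Each of these has length at most $d$, and $1-p_d(X,Y)\le d^{-4}$ by \eqref{eq:basic}. Define $T(Y)$ in the same way, with the same $K_j$. Then
\begin{equation}\label{eq:same}
\Pr\big(G\cap\{T(X)\ne T(Y)\}\big)\le d^{-3}.
\end{equation}

\smallskip
\emph{Step 4: The weights spread out.} We show that on $G$, at all times,
\begin{equation}\label{eq:weights}
\sum_jw_j^2\le\frac{36}{H_1}.
\end{equation}
On $G$ we have $H_d\le d+K_d\le2d$, so $W_j=(H_j-2j)_+/H_j$ holds for $j=d$ too. Since $H_i\le H_1+i-1$, we have $W_i=0$ for $i\ge H_1$. Thus at most $H_1$ weights are nonzero, and it suffices to prove $|w_j|\le6/H_1$.

Clearly $0\le w_1\le2/H_1$. Let $j\ge2$ and $w_j\ne0$. Then we can write $\{j-1,j\}=\{i,i'\}$ with $H_i>2i$, so that $H_1\le H_i+i\le\frac32H_i$. Moreover,
\[
W_i-W_{i'}=\frac{(H_i-2i)_+-(H_{i'}-2i')_+}{H_i}+W_{i'}\,\frac{H_{i'}-H_i}{H_i}.
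\]
Hence $|w_j|\le3/H_i+1/H_i\le6/H_1$, which proves \eqref{eq:weights}.

\smallskip
\emph{Step 5: The first counter grows linearly.} Given $X_0$, we claim that
\begin{equation}\label{eq:growth}
\Pr\big(H_1(s)\le s/8\big)\le e^{-s/4}\qquad\text{for }0\le s\le s_0 .
\end{equation}
Let $\ell:=\lfloor s/8\rfloor$. We may assume $\ell\ge1$, since counters are positive. Suppose that $H_1(s)\le\ell$. Start at time $s$ in column $1$ and go back in time to the most recent jump in the current column. There, switch to a column that attained the minimum in this update, and continue backwards in the same way. Each jump lowers the value of the counter being followed by exactly $1$. So the route meets fewer than $\ell$ jumps before it reaches time $0$.

There are at most $3^\ell$ ways to prescribe the first $\ell$ columns of a route. For a prescribed sequence, the backward waiting times are independent and exponential with mean $1$. If $Z$ is Poisson with mean $s$, we conclude that
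\[
\Pr\big(H_1(s)\le\ell\big)\le3^\ell\Pr(Z<\ell)\le6^\ell\E2^{-Z}\le6^{s/8}e^{-s/2}\le e^{-s/4}.
\]

\smallskip
\emph{Step 6: Concentration.} Sum \eqref{eq:growth} over the integers in $[20\log d,s_0]$ and use that $H_1$ is nondecreasing. Outside an event of probability at most $5d^{-5}$, we get $H_1(s)\ge s/16$ for all $s\in[20\log d+1,s_0]$. If $G$ holds as well, then \eqref{eq:weights} gives
\[
Q:=\int_0^{s_0}\sum_jw_j(s)^2\,ds\le36(20\log d+1)+576\log d\le1400\log d .
\]
The integrands in \eqref{eq:M} are bounded and predictable. The exponential martingale for Poisson integrals therefore gives
\[
\E\exp\Big(\pm M-\sum_j\int_0^{s_0}\big(e^{\pm w_j}-1\mp w_j\big)\,ds\Big)=1 .
\]
Since $e^w-1-w\le w^2$ for $|w|\le1$, we have $\E e^{\pm M-Q}\le1$. By Markov's inequality, $\Pr(|M|>Q+5\log d)\le2d^{-5}$. Altogether,
\[
\Pr\big(G\cap\{\lambda|T(X)-X_0|>1405\log d\}\big)\le7d^{-5}.
\]
The same holds for $Y$. Combining the two bounds with \eqref{eq:same} yields
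\[
\Pr\big(\lambda|X_0-Y_0|>2810\log d\big)\le d^{-3}+14d^{-5}+de^{-d/5},
\]
which is at most $2d^{-3}$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $h:=A(\log d)/d\ge2/d$. We first transfer Lemma \ref{lem:tail} to the starred series by a classical argument (cf.\ \cite{T}). We have
\[
\E(X_0-Y_0-h)_+=\int_{\mathbb R}\big(\Pr(Y_0\le y)-\Pr(X_0\le y+h,\,Y_0\le y)\big)\,dy ,
\]
and likewise with $X_0$ and $Y_0$ interchanged. So \eqref{eq:onepoint}, Lemma \ref{lem:tail} and $|X_0-Y_0|\le1$ imply
\[
\E\big(|X^*_0-Y^*_0|-h\big)_+\le\E\big(|X_0-Y_0|-h\big)_+\le2d^{-3}.
\]
By Markov's inequality and stationarity,
\begin{equation}\label{eq:star}
\Pr\big(|X^*_t-Y^*_t|>2h\big)\le d^{-2}\qquad\text{for all }t .
\end{equation}
If $X^*_1,\dots,X^*_k$ are pairwise more than $4h$ apart and $|X^*_t-Y^*_t|\le2h$ for $1\le t\le k$, then the two patterns coincide. Hence \eqref{eq:spacing} gives
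\begin{equation}\label{eq:pk}
p_k(X^*,Y^*)\ge(1-4kh)_+^k-kd^{-2}.
\end{equation}

Put $\theta:=k^2h$. From \eqref{eq:pk} we get $1-p_k(X^*,Y^*)\le5\theta$. Then \eqref{eq:basic} gives $\OPD_k(X^*,Y^*)\ge1-10\theta$, which is (a).

For (b) we show $\OPD_k(X^*,Y^*)\ge e^{-20\theta}$, so that $C_2=20A$ serves for both parts. For $\theta\le1/20$ this follows from the bound just proved. Let $\theta>1/20$, so that $k^2>d/(20A\log d)$. Choose $c_2$ so small that $8Ac_2^2\le1$, and that $2\le k\le c_2\sqrt d$ forces $d$ to be large enough for
\[
4kh\le\tfrac12,\qquad \frac1{k!}\le d^{-3/2},\qquad 1-2d^{-1/2}\ge e^{-1/20}.
\]
Then $e^{-8\theta}\ge1/d$, and \eqref{eq:pk} yields
\[
p_k(X^*,Y^*)-\frac1{k!}\ge e^{-8\theta}-2d^{-3/2}\ge e^{-8\theta}\big(1-2d^{-1/2}\big)\ge e^{-9\theta}.
\]
Dividing by $1-1/k!$ only increases this positive quantity.
\end{proof}

We have not determined the best constants, nor the sign of $\omega(d,k)$ for $k>c_2\sqrt d$. We close with two examples on the role of serial independence. The first shows that it can be relaxed.

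\begin{example}
Let $(X,Y)\preccurlyeq_C(X^*,Y^*)$ be stationary with uniform marginals and $p_d(X,Y)=1$. Suppose that $X$ and $Y$ are each $r$-dependent, and that $\Pr(|X_s-X_t|\le x)\le Lx$ for all $s\neq t$ and $x>0$. Assume that $d':=\lceil d/(r+1)\rceil\ge2$. Keeping every $(r+1)$-th observation of $(X,Y)$ gives a series in $\cW$ with $\OPD_{d'}=1$. So \eqref{eq:star} holds with $d'$ in place of $d$, and a union bound over pairs gives
\[
1-p_k(X^*,Y^*)\le2ALk^2\,\frac{\log d'}{d'}+\frac{k}{d'^2}.
\]
For fixed $r$ and $L$, this again tends to $0$ when $k=o(\sqrt{d/\log d})$.
\end{example}

The second example, a variant of the random level in \cite{SS}, shows that some restriction on serial dependence is necessary.

\begin{example}
Let $U$ be an i.i.d.\ uniform sequence, put $V_t:=1-U_t$, and toss one independent fair coin. On heads let $(X,Y)=(U,U+1)$ and $(X^*,Y^*)=(U,V)$. On tails let $(X,Y)=(V+1,V)$ and $(X^*,Y^*)=(V+1,U+1)$. Both series are stationary, with $X=X^*$ and $Y\overset{D}{=}Y^*$. If $f$ and $f'$ are both indicators of lower orthants, or both indicators of upper orthants, then
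\[
\E f(X^*)f'(Y^*)-\E f(X)f'(Y)=\tfrac12\E\big[(f(U)-f(V+1))(f'(V)-f'(U+1))\big]\ge0 .
\]
Thus $(X,Y)\preccurlyeq_C(X^*,Y^*)$. Here $\OPD_d(X,Y)=1$ for every $d$, while the patterns of $X^*$ and $Y^*$ never coincide. In particular, $\OPD_2(X^*,Y^*)=-1$.
\end{example}

\end{document}
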